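\documentclass{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\title{The Cost of Unbiased Gradient Simulation\\ for Function Compositions in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of simulating an unbiased gradient of $f(\E_w g_w(x))$ depends on the inner dimension $d$, in the worst case over all norms on $\R^d$. The variable $x$ is Euclidean, and the maps $g_w$ and their Jacobians are bounded. Within distance $\rho\in[0,1]$ of a convex set containing their range, $f$ has a bounded gradient and a bounded $\alpha$-H\"older Hessian, $0<\alpha<1$. All bounds are in operator norm. With $m=\min\{d,1/\rho\}$, the expected number of samples needed for unit variance has order $m^{1-2\alpha}$ for $\alpha<1/2$, order $\log^2(2m)$ for $\alpha=1/2$, and order $1$ for $\alpha>1/2$. The lower bound holds for every sequential simulator. The antithetic estimator of Blanchet, Goldfarb, Iyengar, Li and Zhou attains it once its level distribution is retuned. With one more derivative of $f$ and $g_w$, the same orders hold for the gradient differences used by SVRG. For convex $f$, $\rho=0$ and $\alpha<1/2$, the cost of a gradient has order $\log^2(2d)$.
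\end{abstract}

\section{Introduction}

\subsection{Motivation}
Consider the stochastic composition problem
\begin{equation}\label{prob}
\min_{x\in\D}F(x),\qquad F(x)\triangleq\E_vf_v(\E_wg_w(x)),\qquad g_w:\R^p\to\R^d .
\end{equation}
Replacing the inner expectation by a sample average gives a biased gradient. Blanchet, Goldfarb, Iyengar, Li and Zhou \cite{BGILZ} remove the bias by randomized multilevel Monte Carlo, and so reduce \eqref{prob} to ordinary stochastic optimization. Their estimator is also mean-square Lipschitz in $x$, which makes SVRG converge linearly.

The expected number of samples in one call of their estimator does not depend on $p$ or $d$. However, their variance bound grows like $p^5d^6$, and their Lipschitz bound grows faster. Averaging trades variance for samples, so the quantity to study is the cost of reaching a fixed variance.

Part of this growth comes from bounding derivatives entry by entry, and it disappears when operator norms are used. Another part remains. The analysis expands $\nabla f$ around the inner mean, so it needs the inner average to be close to that mean in norm. If $g_w(x)$ is a probability vector and the norm is $\ell_1$, this can take order $d$ samples. We ask how much of this cost is necessary.

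\subsection{Contributions}
Suppose that the values and Jacobians of $g_w$ are bounded. Suppose also that $f$ has a bounded gradient and a bounded $\alpha$-H\"older Hessian within distance $\rho$ of a convex set containing these values. We call $\rho$ the \emph{margin}. The case $\rho=0$ corresponds to \cite[Definition 2]{BGILZ}, where derivatives of $f$ are bounded over the range of $g$. Put
\begin{equation}\label{Gamma}
m=\min\{d,1/\rho\},\qquad
\Gamma_\alpha(m)=\begin{cases}m^{1-2\alpha},&0<\alpha<1/2,\\ \log^2(2m),&\alpha=1/2,\\ 1,&1/2<\alpha<1.\end{cases}
\end{equation}

Our first contribution is a lower bound. There are problems in $\ell_1^d$ with $p=1$ on which every unbiased gradient simulator of unit variance needs order $\Gamma_\alpha(m)$ samples in expectation. The simulator may know $f$ and $g$ completely and may stop adaptively. Thus, without a margin, the reduction of \cite{BGILZ} is dimension-free over all norms exactly when $f$ has more than $5/2$ derivatives. For the gradient differences in SVRG the threshold is $7/2$.

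Our second contribution is a matching upper bound for every norm and every $p$ (Theorem \ref{main}). It is attained by the estimator of \cite{BGILZ} with a suitable level distribution. In particular, a fixed positive margin removes the dimension for \emph{every} $\alpha>0$, even though the inner averages may be far from their mean. This is a property of gradients. For a general function of a mean with an $\alpha$-H\"older derivative, the cost is of order $\Gamma_\alpha(d)$ whatever the margin (Corollary \ref{mean}).

Finally, we show that convexity of $f$ lowers the cost of a gradient but does not move the threshold. For $\rho=0$ and $\alpha<1/2$ the cost is of order $\log^2(2d)$, and the lower bound holds for strongly convex $f$ when $d$ is large (Theorem \ref{convex}).

The lower bounds concern gradient simulation. They do not bound the cost of solving \eqref{prob} by other methods, and in the hard examples $\D$ is a short interval.

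\subsection{Related works}
The estimator in \cite{BGILZ} builds on \cite{RG,BG}. Blanchet, Glynn and Pei \cite{BGP} obtain finite variance and cost for functions of a mean with a H\"older derivative, in fixed dimension. Extensions to repeated nesting are given in \cite{SW,SHK}. These works give sufficient conditions for particular estimators.

The closest upper bounds concern functionals of measures. Szpruch and Tse \cite{ST} prove a dimension-free $O(n^{-2})$ variance bound for antithetic differences, using four linear functional derivatives. Jourdain and Tse \cite{JT} prove a central limit theorem when the first derivative is H\"older in total variation with exponent above $1/2$. The first step of our Lemma \ref{dim} is the same term-by-term expansion as theirs.

Smoothness thresholds for estimation from a sample of fixed size are studied in \cite{Nem,KZ}, and bias reduction in Banach spaces in \cite{KL,CK}. Jiao, Venkat, Han and Weissman \cite{JVHW} show that on large alphabets the power sum $\sum_ip_i^s$ has minimax squared error of order $(n\log n)^{-2(s-1)}$ for $1<s<3/2$. This anticipates, up to logarithms, the case $\alpha<1/2$ of the lower bound in Corollary \ref{mean}. To our knowledge, the exact orders over all norms, the critical case, and the effects of margin and convexity are new.

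We borrow several devices. Hard functionals built on a packing of the cube go back to Nemirovski \cite{Nem}, and hiding a bit in a coset of a code to Ozarow and Wyner \cite{OW}. The comparison of a sample with its random halves appears in Nacu and Peres \cite{NP}. The subset selection in Lemma \ref{dim} is the leverage score argument of Cohen et al.\ \cite{CLMMPS}.

\subsection{Organization}
Section 2 describes the simulation problem and the algorithms. Section 3 constructs the hard examples. Section 4 proves the upper bound, then the lower bound, and derives the consequence for SVRG. Section 5 lists the cases left open.

\section{Problem Description and Algorithms}

\subsection{Problem description}
We write $|\cdot|$ for the Euclidean norm, which is the norm on $\R^p$. The space $\R^d$ carries an arbitrary norm $\|\cdot\|$ with unit ball $B$. Derivatives are measured in the induced operator norms, and $\operatorname{Var}W=\E|W-\E W|^2$. The set $\D\subset\R^p$ is compact and convex with nonempty interior. Except in the discussion of SVRG, we fix $v$ and write $f=f_v$ and $F(x)=f(\E_wg_w(x))$.

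A \emph{simulator} knows $f$ and the family $(g_w)_{w\in\Omega}$, but not the law $P$ of $w$. It observes i.i.d.\ samples $w_1,w_2,\dots$ and may use independent randomness. It halts at a stopping time $\tau$ and returns a vector. Its cost is $\sup_P\E\tau$. We consider two tasks, each required for every $P$:
\begin{align}
\E W&=\nabla F(x),&\operatorname{Var}W&\le1;\label{task2}\\
\E V&=\nabla F(x)-\nabla F(\tilde x),&\operatorname{Var}V&\le|x-\tilde x|^2.\label{task3}
\end{align}
They are normalized forms of Propositions 1--3 and of Theorem 1 in \cite{BGILZ}.

\subsection{Unbiased stochastic gradient simulation}
Let $Z=(S,T)=(\nabla g_w(x),g_w(x))$ and $G(S,T)=S^\top\nabla f(T)$, so that $\nabla F(x)=G(\E Z)$. Given i.i.d.\ copies $Z_1,\dots,Z_n,Z_1',\dots,Z_n'$ with averages $\bar Z_n$ and $\bar Z_n'$, set
\begin{equation}\label{Delta}
\Delta_n=G\Big(\frac{\bar Z_n+\bar Z_n'}2\Big)-\frac{G(\bar Z_n)+G(\bar Z_n')}2 .
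\end{equation}

\noindent\textbf{Algorithm 1} (\cite{BGILZ}, with a general level distribution $\pi$). Draw $N\ge0$ with $\mathbb P(N=k)=\pi_k$. Draw $2^{N+1}$ samples, and return
\[
W(x)=G(Z_1)+\Delta_{2^N}/\pi_N .
\]
For a gradient difference, return $W(x)-W(\tilde x)$, computed with the same $N$ and the same samples.

\medskip
The choice in \cite{BGILZ} is $\pi_k\propto2^{-\gamma k}$ with $1<\gamma<2$. We use
\begin{equation}\label{omega}
\pi_k\propto2^{-k/2}\omega(2^k),\qquad \omega(n)\triangleq n^{-\alpha}\min\{1,m/n\}^{(1-\alpha)/2},
\end{equation}
and average independent runs until the variance bound in \eqref{task2} or \eqref{task3} is met. The number of runs is fixed in advance.

\subsection{Optimization algorithm}
\noindent\textbf{Algorithm 2} (one epoch of Simulated SVRG \cite{JZ,BGILZ}, with projection). Given $\tilde x\in\D$, compute $\nabla F(\tilde x)$ and put $x_0=\tilde x$. For $t=1,\dots,M$, draw $v_t$, simulate $V_t$ satisfying \eqref{task3} for $f_{v_t}$ at $(x_{t-1},\tilde x)$, and set
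\[
x_t=\operatorname{proj}_{\D}\big(x_{t-1}-\lambda(V_t+\nabla F(\tilde x))\big).
\]
Return $x_M$.

\section{Examples}
Both examples hide independent bits in $P$. Each bit affects the gradient, but a short sample says little or nothing about it.

\begin{Lemma}\label{code}
For every even $n\ge16$ there are disjoint sets $\cC_+^n,\cC_-^n\subset\{\pm1\}^n$ of size $2^{n/2}$ with two properties. Distinct words of $\cC^n=\cC_+^n\cup\cC_-^n$ differ in more than $n/16$ places. Under the uniform law on either set, any set of at most $n/16$ coordinates consists of independent uniform signs.
\end{Lemma}
\begin{proof}
Identify the cube with $\mathbb F_2^n$. Choose uniformly random subspaces $\cC_+\subset\cC$ of dimensions $n/2$ and $n/2+1$, and let $\cC_-=\cC\setminus\cC_+$. A fixed nonzero vector lies in $\cC\cup\cC_+^\perp$ with probability at most $3\cdot2^{-n/2}$. At most $2^{0.34n}$ vectors have weight at most $n/16$, and $3\cdot2^{-0.16n}<1$. So for some choice neither $\cC$ nor $\cC_+^\perp$ contains a nonzero vector of such weight. The first fact gives the distance. By the second, the projection of $\cC_+$ onto at most $n/16$ coordinates is surjective, and hence uniform. The same then holds for its coset $\cC_-$.
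\end{proof}

For $a\in\cC_\pm^n$ we write $\sigma(a)=\pm1$.

\subsection{One bit for each alphabet size}\label{ex1}
Let $\cN$ be a finite set of powers of two, all at least $16$, with largest element $n_*$. Let $\Omega=\mathbb Z_{n_*}\times\{\pm1\}^{\cN}$, and regard a law $P$ on $\Omega$ as a vector in $\ell_1(\Omega)$. For $n\in\cN$, define a linear map $\Pi_n:\ell_1(\Omega)\to\ell_1^n$ of norm one by $\Pi_ne_{(i,s)}=s_ne_{i\bmod n}$. Put
\begin{equation}\label{phi}
\psi_n(z)=\frac1{8n}\log\sum_{a\in\cC_+^n}e^{8n\langle a,z\rangle},\qquad
\phi(y)=\sum_{n\in\cN}n^{-\alpha}\psi_n(2\Pi_ny).
\end{equation}
The inner space is $\R\times\R^\Omega$ with the $\ell_1$ norm. Its dimension is $1+n_*2^{|\cN|}$. For $r\in\{2,3\}$, set
\[
\D=[-1/n_*,1/n_*],\qquad g_w(x)=(x,e_w/2),\qquad f(t,y)=c_0\big(t^{r-1}\phi(y)+bt^2\big).
\]
Here $b=1+2\sum_{k\ge0}2^{-k\alpha}$, and $c_0>0$ is a small constant depending only on $\alpha$. For every $P$, the objective $F(x)=c_0(x^{r-1}\phi(P/2)+bx^2)$ is a strongly convex quadratic.

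To choose $P$ at random, draw independent uniform words $a^n\in\cC^n$ for $n\in\cN$. Let $P$ be the law of $(I,(a^n_{I\bmod n})_{n\in\cN})$, where $I$ is uniform on $\mathbb Z_{n_*}$. Then $\Pi_nP=a^n/n$.

\subsection{A strongly convex outer function}\label{ex2}
Let $\alpha<1/2$ and let $n$ be large and even. Put $\delta_k=64^{-k}$ and $J=\lfloor(\frac1{2\alpha}-1)\log_{64}n\rfloor$, so that $(n/\delta_J)^\alpha\le n^{1/2}$. To words $a^1,\dots,a^J\in\cC^n$ we associate
\[
\theta=\sum_{k=1}^J\delta_ka^k,\qquad h(\theta/n)=\sum_{k=1}^J\delta_k\sigma(a^k).
\]
Suppose that two sequences of words first differ at $k$. Then their points $\theta/n$ are at $\ell_1$ distance at least $\delta_k/8-2\delta_k/63\ge\delta_k/11$, and their values of $h$ differ by at most $2.04\,\delta_k$. So $h$ is well defined and $23$-Lipschitz. Extend it to a $23$-Lipschitz function $h:\ell_1^n\to[-1,1]$. With a standard Gaussian vector $\zeta$ and $\eta=\delta_J/(50n)$, put
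\[
\varphi(z)=n^{-1/2}\,\E h(z+\eta\zeta).
\]
The inner space is $\ell_1^{1+n}$, a sample is a pair $w=(i,s)\in\{1,\dots,n\}\times\{\pm1\}$, and
\[
\D=[-t_0,t_0],\qquad g_w(x)=(x,se_i/2),\qquad f(t,y)=c_0\big(t\varphi(2y)+50(t^2+|y|^2)\big).
\]
The number $t_0>0$ will be chosen small. To choose $P$ at random, draw the words $a^k$ independently and uniformly. Under $P$, the index $i$ is uniform and $\E[s\mid i]=\theta_i$.

\section{Theory}

\subsection{Definitions and Assumptions}
Fix $0<\alpha<1$, $0\le\rho\le1$ and $r\in\{2,3\}$. Constants $c,C>0$, and those implied by $\asymp$, depend only on $\alpha$.

\begin{assumption}\label{A1}
A compact convex set $K\subset B$ contains $g_w(x)$ for all $w\in\Omega$ and $x\in\D$. Each $g_w$ is $C^{r-1}$, and $\|D^jg_w\|\le1$ on $\D$ for $1\le j\le r-1$.
\end{assumption}

\begin{assumption}\label{A2}
The function $f$ is $C^r$ near $K_\rho=K+\rho B$. On $K_\rho$ it satisfies $\|D^jf\|\le1$ for $1\le j\le r$, and $\|D^rf(y)-D^rf(y')\|\le\|y-y'\|^\alpha$.
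\end{assumption}

\begin{definition}
For a given problem and given points, take the infimum of the cost over all simulators that perform task \eqref{task2} if $r=2$, or task \eqref{task3} if $r=3$. We let $\mathsf C_r(\alpha,d,\rho)$ be the supremum of this quantity over all $p$, all norms on $\R^d$, all problems satisfying Assumptions \ref{A1}--\ref{A2}, and all points of $\D$.
\end{definition}

\begin{definition}
A tuple $(y;\xi_1,\dots,\xi_k)$ is \emph{$n$-admissible} if $\|\xi_i\|\le1/n$ for all $i$ and $y+\sum_iu_i\xi_i\in K$ for all $u\in[-1,1]^k$. For a function $\phi$ on $K$, let
\[
\operatorname{bias}_n(\phi)=\sup\Big|\E\phi\Big(y+\sum_{i=1}^n\epsilon_i\xi_i\Big)-\phi(y)\Big|.
\]
Here the $\epsilon_i$ are independent uniform signs, and the supremum is over $n$-admissible tuples with $k=n$.
\end{definition}

We start with three lemmas. The first shows that a uniform bound on the bias already controls the second moment of $\Delta_n$. It takes the place of the expansion around the mean in \cite{BGILZ}.

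\begin{Lemma}\label{weakstrong}
Let $G$ be a bounded continuous map from a convex set to $\R^p$. Suppose that for any $n$ pairs $z_i,z_i'$ in this set, with overall average $\bar z$,
\begin{equation}\label{beta}
\Big|\E G\Big(\bar z+\sum_{i=1}^n\epsilon_i\frac{z_i-z_i'}{2n}\Big)-G(\bar z)\Big|\le\beta(n).
\end{equation}
Then, for every law of $Z$ on the set, $\|\Delta_{2^k}\|_{L^2}\le3\sum_{j=0}^k2^{j-k}\beta(2^j)$.
\end{Lemma}
\begin{proof}
Write the Hoeffding decomposition
\[
G(\bar Z_n)=c_n+\sum_{i=1}^nh_n(Z_i)+Q_n(Z),\qquad Q_n(Z)=\sum_{|I|\ge2}h_{n,I}(Z_I),
\]
and let $q_n=\|Q_n\|_{L^2}$. Let $\mathcal A$ denote averaging over the $2^n$ ways to select one element from each pair $(Z_i,Z_i')$. It replaces $h_{n,I}(Z_I)$ by the average of $2^{|I|}$ copies. All these copies, over all $I$, are mutually orthogonal, so $\|\mathcal AQ_n\|_{L^2}\le q_n/2$. By \eqref{beta},
\[
G\Big(\frac{\bar Z_n+\bar Z_n'}2\Big)=c_n+\frac12\sum_{i=1}^n\big(h_n(Z_i)+h_n(Z_i')\big)+\mathcal AQ_n+e,\qquad |e|\le\beta(n).
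\]
Projecting onto the components of order at least two gives $q_{2n}\le q_n/2+\beta(n)$. Since $q_1=0$, we get $q_{2^k}\le2\sum_{j<k}2^{j-k}\beta(2^j)$. In \eqref{Delta} the constant and linear terms cancel, leaving
\[
\Delta_n=e+\mathcal AQ_n-\tfrac12\big(Q_n(Z)+Q_n(Z')\big).
\]
Hence $\|\Delta_n\|_{L^2}\le\beta(n)+\frac32q_n$, and the claim follows.
\end{proof}

\begin{Lemma}\label{dim}
If $\|D\phi(y)-D\phi(y')\|\le\|y-y'\|^\alpha$ on $K$, then $\operatorname{bias}_n(\phi)\le Cn^{-\alpha}\min\{1,d/n\}^{(1-\alpha)/2}$.
\end{Lemma}
\begin{proof}
Fix $n$ and put $\kappa=n^{-1-\alpha}$. Let $b(k)$ be the supremum of $\kappa^{-1}|\E\phi(y+\sum_{i\le k}\epsilon_i\xi_i)-\phi(y)|$ over $n$-admissible tuples. In this proof we also take the supremum over all independent mean-zero variables $\epsilon_i\in[-1,1]$. Add the terms one at a time. Each linear Taylor term has mean zero and each remainder is at most $\kappa$, so $b(k)\le k$. This gives $\operatorname{bias}_n(\phi)\le n^{-\alpha}$.

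We will prove that for $k\ge1$,
\begin{equation}\label{rec}
b(k)\le3b(\lfloor k/16\rfloor)+2k(32d/k)^{(1-\alpha)/2}.
\end{equation}
Since $b(0)=0$ and $3\cdot16^{-(1+\alpha)/2}\le3/4$, induction then gives $b(k)\le Ck^{(1+\alpha)/2}d^{(1-\alpha)/2}$. The case $k=n$ completes the lemma.

\emph{Step 1: a subset that represents the other vectors.} Let $s=\lfloor k/16\rfloor$. For a set $I$ of $s$ indices and $i\notin I$, put
\[
\ell_i(I)=\min\Big\{1,\ \inf\big\{|\nu|^2:\ \xi_i=\textstyle\sum_{j\in I}\nu_j\xi_j\big\}\Big\}.
\]
For a set $I'$ of $s+1$ indices, let $A$ be the orthogonal projection of $\R^{I'}$ onto the row space of the matrix with columns $(\xi_j)_{j\in I'}$. Then $\operatorname{tr}A\le d$ and $\xi_i=\sum_jA_{ji}\xi_j$. If $A_{ii}<1$, the coefficients $\nu_j=A_{ji}/(1-A_{ii})$, $j\ne i$, represent $\xi_i$ and satisfy $|\nu|^2=A_{ii}/(1-A_{ii})$. So in all cases $\ell_i(I'\setminus\{i\})\le2A_{ii}$. The average of $\ell_i(I)$ over all pairs $(I,i)$ is therefore at most $2d/(s+1)\le32d/k$. Fix $I$ with $\sum_{i\notin I}\ell_i\le32d$.

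\emph{Step 2: smoothing along the subset.} Let $\zeta$ have density $q(z)=\prod_{j\in I}\cos^2(\pi z_j/2)$ on $[-1,1]^I$, and put $\tilde\phi(z)=\E\phi(z+\sum_{j\in I}\zeta_j\xi_j)$. Let $i\notin I$, $|u|\le1$, and $z\in y+\sum_{j\notin I\cup\{i\}}[-1,1]\xi_j$. We claim that
\begin{equation}\label{smooth}
|\partial_{\xi_i}\tilde\phi(z+u\xi_i)-\partial_{\xi_i}\tilde\phi(z)|\le2\kappa\,\ell_i^{(1-\alpha)/2}.
\end{equation}
This is immediate if $\ell_i\in\{0,1\}$. Otherwise take $\nu$ representing $\xi_i$ with $|\nu|^2=\ell_i$. Moving $\zeta$ by $t\nu$ moves the argument of $\phi$ by $t\xi_i$.

Condition on the line through $\zeta$ in direction $\nu$. The conditional density of $t$ is log-concave, so it is a mixture of uniform laws on its superlevel intervals. Let $\Lambda$ be the length of the random interval. The conditional mean of $1/\Lambda$ is the maximum of the density, which is half its total variation. Each factor of $q$ has Fisher information $\pi^2$, so
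\[
\E\Lambda^{-1}=\tfrac12\int|\partial_\nu q|\le\tfrac\pi2|\nu|.
\]
Along the corresponding line in $K$, the function $\partial_{\xi_i}\phi$ becomes a function $H(t)$ with $|H(t)-H(t')|\le\kappa|t-t'|^\alpha$. After a shift the interval is $[0,\Lambda]$, and
\[
\Big|\frac1\Lambda\int_0^\Lambda\big(H(t+u)-H(t)\big)\,dt\Big|=\Big|\frac1\Lambda\int_0^u\big(H(t+\Lambda)-H(t)\big)\,dt\Big|\le\kappa\Lambda^{\alpha-1}.
\]
All points involved lie in $K$ by convexity. Jensen's inequality now gives \eqref{smooth}.

\emph{Step 3: the recursion.} We pass from $\E\phi(y+\sum_i\epsilon_i\xi_i)$ to $\phi(y)$ in four moves. We delete $\sum_{j\in I}\epsilon_j\xi_j$, insert $\sum_{j\in I}\zeta_j\xi_j$, delete the terms outside $I$ one at a time, and delete $\sum_{j\in I}\zeta_j\xi_j$. Conditioning on the other variables shows that the first, second and fourth moves each change the expectation by at most $\kappa b(s)$. By \eqref{smooth} and concavity, the third changes it by at most
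\[
2\kappa\sum_{i\notin I}\ell_i^{(1-\alpha)/2}\le2\kappa k(32d/k)^{(1-\alpha)/2}.
\]
This proves \eqref{rec}.
\end{proof}

The next lemma uses the fact that the function to be estimated is a derivative.

\begin{Lemma}\label{grad}
Suppose that $\|D^2\chi\|\le1$ and $\|D^2\chi(y)-D^2\chi(y')\|\le\|y-y'\|^\alpha$ on $K_\rho$. Let $\phi=\partial_u\chi$ with $\|u\|\le1$. Then $\operatorname{bias}_n(\phi)\le C\omega(n)$. If $D^2\chi\succeq0$ on $K$, then also $\operatorname{bias}_n(\phi)\le n^{-1/2}$.
\end{Lemma}
\begin{proof}
Lemma \ref{dim} gives the first claim unless $m=1/\rho\le n$. In that case let $t=\sqrt{\rho/n}\le\rho$, and for $y\in K$ put
\[
\phi_t(y)=\frac1{2t}\int_{-t}^t\phi(y+su)\,ds=\frac{\chi(y+tu)-\chi(y-tu)}{2t}.
\]
The first formula gives $|\phi_t-\phi|\le t^{1+\alpha}$, and the second gives $\|D^2\phi_t\|\le t^{\alpha-1}$. Adding terms one at a time yields $\operatorname{bias}_n(\phi_t)\le t^{\alpha-1}/n$. Since $t^2\le1/n$, we obtain $\operatorname{bias}_n(\phi)\le3t^{\alpha-1}/n=3\omega(n)$.

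For the second claim let $\Xi=\sum_i\epsilon_i\xi_i$ and $H=\int_0^1D^2\chi(y+s\Xi)\,ds$. The Cauchy--Schwarz inequality for $H$ gives
\[
|\phi(y+\Xi)-\phi(y)|^2=H[u,\Xi]^2\le H[\Xi,\Xi]=\big(D\chi(y+\Xi)-D\chi(y)\big)[\Xi].
\]
The right side has expectation $\sum_i\E\,\epsilon_i\big(D\chi(y+\Xi)-D\chi(y+\Xi-\epsilon_i\xi_i)\big)[\xi_i]\le1/n$.
\end{proof}

\subsection{Properties of the Unbiased Gradient Simulation Algorithm}

\begin{Proposition}\label{level}
Let Assumptions \ref{A1}--\ref{A2} hold and let $n$ be a power of two. Then $\|\Delta_n\|_{L^2}\le C\omega(n)$. If $r=3$, the derivative in $x$ along any unit vector $h$ also satisfies $\|\partial_h\Delta_n\|_{L^2}\le C\omega(n)$.
\end{Proposition}
\begin{proof}
Let $Y=D^2g_w(x)[h,\cdot]$. The derivative $\partial_h\Delta_n$ is the difference \eqref{Delta} formed from
\[
G'(S,T,Y)=Y^\top\nabla f(T)+S^\top\nabla^2f(T)Sh .
\]
We verify \eqref{beta} for $G$ and $G'$. After pairing with a unit vector of $\R^p$, each is a sum of at most two terms $D^jf(T)[U_1,\dots,U_j]$ with $1\le j\le r-1$. In \eqref{beta} we have $T=y+\sum_i\epsilon_i\xi_i$ for an $n$-admissible tuple, and $U_l=u_l+\sum_i\epsilon_i\xi_{li}\in B$ with $\|\xi_{li}\|\le1/n$.

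Replace the $U_l$ by the $u_l$, one at a time. Each replacement changes the term by a sum $\sum_i\epsilon_iR_i$, where $R_i$ has $\xi_{li}$ in slot $l$. The form $D^jf$ is bounded by $1$ and is $1$-Lipschitz. So flipping $\epsilon_i$ changes $R_i$ by at most $4/n^2$, and $|\E\sum_i\epsilon_iR_i|\le2/n\le2\omega(n)$.

What remains is $D^jf(T)[u_1,\dots,u_j]$. This equals $\partial_{u_1}\chi(T)$ with $\chi=f$ or $\chi=\partial_{u_2}f$, and Lemma \ref{grad} applies to $\chi/2$. Thus \eqref{beta} holds with $\beta=C\omega$. Finally, $n^{(1+\alpha)/2}\omega(n)$ is nondecreasing and $(1+\alpha)/2<1$, so $\sum_{j\le k}2^{j-k}\omega(2^j)\le C\omega(2^k)$. Lemma \ref{weakstrong} completes the proof.
\end{proof}

\begin{Proposition}\label{upper}
Under Assumptions \ref{A1}--\ref{A2}, an average of independent runs of Algorithm 1 with the distribution \eqref{omega} performs task \eqref{task2} at cost at most $C\Gamma_\alpha(m)$. If $r=3$, the same holds for task \eqref{task3}.
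\end{Proposition}
\begin{proof}
By Proposition \ref{level}, $\sum_k\E|\Delta_{2^k}|<\infty$. Telescoping, the law of large numbers and bounded convergence give $\E W(x)=\lim_k\E G(\bar Z_{2^k})=\nabla F(x)$.

Let $\Sigma=\sum_k2^{k/2}\omega(2^k)$. The summands equal $2^{k(1/2-\alpha)}$ while $2^k\le m$, and they decay geometrically afterwards. Hence $\Sigma^2\asymp\Gamma_\alpha(m)$. The normalizing constant of $\pi$ lies between $1$ and $4$, so one run satisfies
\[
\E\tau=\sum_k2^{k+1}\pi_k\le2\Sigma,\qquad \E|W|^2\le2+C\sum_k\frac{\omega(2^k)^2}{\pi_k}\le C\Sigma .
\]
If $r=3$, the same computation gives $\E|\partial_hW|^2\le C\Sigma$ throughout $\D$. Integrating along the segment from $\tilde x$ to $x$ gives $\E|W(x)-W(\tilde x)|^2\le C\Sigma|x-\tilde x|^2$. In both cases it suffices to average $\lceil C\Sigma\rceil$ runs.
\end{proof}

\noindent\textbf{Remark}: The original distribution $\pi_k\propto2^{-\gamma k}$ gives $\E|W|^2\le C\sum_k2^{\gamma k}\omega(2^k)^2$. This is bounded independently of $p$, $d$ and the norm if $1<\gamma<2\alpha$, or if $\rho>0$ is fixed and $1<\gamma<1+\alpha$. A bounded Lipschitz Hessian is $\alpha$-H\"older for every $\alpha<1$, so in that case the whole range $1<\gamma<2$ of \cite{BGILZ} is dimension-free.

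\subsection{Lower Bounds for All Simulators}
The following lemma shows that the square roots of the costs of different hidden bits add up.

\begin{Lemma}\label{info}
Let $P$ and signs $\sigma_1,\dots,\sigma_J$ be functions of a random parameter with finitely many values. Let $n_1,\dots,n_J$ be positive integers with $n_{k+1}\ge2n_k$, and put $\varepsilon_k=\|\E[\sigma_k\mid w_1,\dots,w_{n_k}]\|_{L^2}$. Suppose that for each $P$ a simulator returns a real $W$ with mean $\Phi(P)\in[-1,1]$ and variance at most $1$. Then
\[
\sum_{k=1}^J\sqrt{n_k}\,\big(\E[\sigma_k\Phi(P)]-2\varepsilon_k\big)\le5\sqrt{\E\tau}.
\]
\end{Lemma}
\begin{proof}
We have $\E W^2\le2$. The variable $W\mathbf 1\{\tau\le n_k\}$ depends only on the first $n_k$ samples and the independent randomness. Therefore
\[
\E[\sigma_k\Phi(P)]=\E[\sigma_kW]\le\sqrt2\,\varepsilon_k+\E\big[|W|\mathbf 1\{\tau>n_k\}\big].
\]
Multiply by $\sqrt{n_k}$ and sum over $k$. Then use $\sum_k\sqrt{n_k}\,\mathbf 1\{\tau>n_k\}\le\sqrt\tau/(1-2^{-1/2})$ and $\E[|W|\sqrt\tau]\le\sqrt{2\E\tau}$.
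\end{proof}

\begin{Theorem}\label{main}
For $0<\alpha<1$, $d\ge1$, $0\le\rho\le1$ and $r\in\{2,3\}$,
\[
\mathsf C_r(\alpha,d,\rho)\asymp\Gamma_\alpha\big(\min\{d,1/\rho\}\big).
\]
The lower bound holds with $p=1$ and the $\ell_1$ norm. For $r=3$ it holds even if the simulator is given $\nabla F(\tilde x)$.
\end{Theorem}
\begin{proof}
The upper bound is Proposition \ref{upper}. For the lower bound we take $x=0$ if $r=2$. If $r=3$ we take $\tilde x=0$ and $x\ne0$, and write $W=V/x$. In the examples with $r=3$ we have $F'(0)=0$ for every $P$, so this value carries no information. Unused inner coordinates are set to zero.

\emph{A constant lower bound.} Take $\D=K=[-1,1]$, $f(y)=y$, and $g_w(x)=wx^{r-1}/(r-1)$ for $w=\pm1$. Let $P$ be the point mass at a uniform sign $\sigma$. Then $1=\E[\sigma W]=\E[\sigma W\mathbf 1\{\tau\ge1\}]\le\sqrt{2\E\tau}$. This settles the cases $\alpha>1/2$ and $m<256$.

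\emph{Choice of the example.} In the other cases we use Section \ref{ex1}, with $K=\D\times\{\|y\|_1\le1/2\}$. If $\alpha<1/2$, let $n_*$ be the largest power of two not exceeding $m/3$, and let $\cN=\{n_*\}$. If $\alpha=1/2$, let $\cN$ consist of all powers of two in $[16,\sqrt m]$. In both cases $1+n_*2^{|\cN|}\le d$ and $\rho\le1/n_*$. Assumption \ref{A1} is clear.

\emph{Smoothness.} The derivative $D^j\psi_n[z_1,\dots,z_j]$ is $(8n)^{j-1}$ times a joint cumulant of the variables $\langle a,z_l\rangle$, taken under a probability measure on $\cC_+^n$. These variables are bounded by $\|z_l\|_1$. Hence $\|D^j\psi_n\|\le Cn^{j-1}$ for $1\le j\le4$. Also $|\psi_n(z)|\le\|z\|_1+1/16$.

On $K_\rho$ we have $|t|\le2/n$ for every $n\in\cN$. By the product rule, $f_n(t,y)=n^{-\alpha}t^{r-1}\psi_n(2\Pi_ny)$ therefore satisfies
\[
\|D^jf_n\|\le Cn^{-\alpha}\quad(1\le j\le r),\qquad \|D^{r+1}f_n\|\le Cn^{1-\alpha}.
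\]
Between two points at distance $\delta$, the sum $\sum_nD^rf_n$ changes by at most $C\sum_{n\in\cN}n^{-\alpha}\min\{1,n\delta\}\le C\delta^\alpha$. So Assumption \ref{A2} holds for a small $c_0$ that depends only on $\alpha$.

\emph{Information.} Let $\sigma_n=\sigma(a^n)$. If $a\in\cC_+^n$, then $\psi_n(a/n)\ge1$. If $a\in\cC_-^n$, then Lemma \ref{code} gives $\psi_n(a/n)\le7/8+(\log2)/16\le15/16$. The words are independent and $\E\sigma_n=0$, so
\[
\E[\sigma_n\phi(P/2)]\ge n^{-\alpha}/32 .
\]
The mean $\Phi(P)$ of $W$ is $c_0\phi(P/2)$ if $r=2$, and $2c_0(\phi(P/2)+b)$ if $r=3$. It lies in $[-1,1]$ by Assumption \ref{A2}.

Condition on the sampled indices and on the other words. The first $n/16$ samples then reveal at most $n/16$ coordinates of $a^n$, so they are independent of $\sigma_n$. Lemma \ref{info}, with sample sizes $n/16$ and all $\varepsilon_k=0$, gives
\[
\sqrt{\E\tau}\ge c\sum_{n\in\cN}n^{1/2-\alpha}\ge c\sqrt{\Gamma_\alpha(m)}.\qedhere
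\]
\end{proof}

\noindent\textbf{Remark}: The threshold also appears in the maximum norm. Replace $e_w/2$ by the vector with coordinates $\langle a,\Pi_ne_w\rangle\in\{\pm1\}$, for $n\in\cN$ and $a\in\cC_+^n$, and regard $\psi_n$ as a function of these coordinates. The cumulant bounds are unchanged, and the dimension is at most $1+2^{1+n_*/2}$. So in $\ell_\infty^d$ the cost is at least $c\,\Gamma_\alpha(\min\{\log_2(2d),1/\rho\})$.

\begin{Corollary}\label{mean}
Consider unbiased estimation of $\phi(\E X)$ with variance at most $1$, from i.i.d.\ copies of $X\in K$. Assume that $|\phi|\le1$, $\|D\phi\|\le1$, and that $D\phi$ is $\alpha$-H\"older with constant $1$ on $K_\rho$. The worst-case cost over norms on $\R^d$, sets $K\subset B$ and such functions is of order $\Gamma_\alpha(d)$, for every $\rho\in[0,1]$.
\end{Corollary}
\begin{proof}
For the upper bound, apply Lemmas \ref{weakstrong} and \ref{dim} with $G=\phi$, and repeat the proof of Proposition \ref{upper} with $m=d$. For the lower bound, take $X=e_w/2$ and the function \eqref{phi}, with $\cN$ chosen as above for $m=d$. The bounds on $D^j\psi_n$ hold everywhere, so a fixed multiple of $\phi$ satisfies the assumptions on $2B$. The information step is unchanged. The constant lower bound follows from $\phi(y)=y/2$ in one dimension.
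\end{proof}

Assumption 2 of \cite{BGILZ} asks for a strongly convex outer function, although their variance bounds do not use this and their Cox example has a logarithmic outer function. The outer function of Section \ref{ex1} is not convex. We now determine what convexity changes.

\begin{Theorem}\label{convex}
Let $r=2$, $\rho=0$ and $0<\alpha<1/2$. If the supremum defining $\mathsf C_2$ is restricted to functions with $\nabla^2f\succeq0$ on $K$, then it is of order $\log^2(2d)$. For large $d$, the lower bound holds for a function with $c_1I\preceq\nabla^2f\preceq3c_1I$ on $K$, where $c_1>0$ depends only on $\alpha$.
\end{Theorem}
\begin{proof}
\emph{Upper bound.} By the second part of Lemma \ref{grad}, the proofs of Propositions \ref{level} and \ref{upper} for $r=2$ apply with $\min\{\omega(n),n^{-1/2}\}$ in place of $\omega(n)$. Then
\[
\Sigma\le\sum_k\min\{1,d^{(1-\alpha)/2}2^{-k\alpha/2}\}\le C\log(2d).
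\]

\emph{Smoothness of the example.} The constant lower bound in Theorem \ref{main} uses a linear $f$, so we may assume that $d$ is large. Use Section \ref{ex2}, with $n$ the largest even integer below $d$ and $K=\D\times\{\|y\|_1\le1/2\}$. A spare coordinate, if there is one, enters only the quadratic term of $f$.

We have $|\partial_i\varphi|\le23n^{-1/2}$. Gaussian integration by parts gives $|\partial_i\partial_j\varphi|\le23n^{-1/2}/\eta$. So $D\varphi$ is $\alpha$-H\"older in $\ell_1$ with constant $46n^{-1/2}\eta^{-\alpha}\le C$, and $|\nabla\varphi|\le23$. At $t=0$ the eigenvalues of $\nabla^2f/c_0$ therefore lie in $[54,146]$.

The only part of the Hessian that depends on $t$ is $4c_0t\nabla^2\varphi(2y)$. For fixed $n$ its Lipschitz constant on $K$ stays bounded as $t_0\to0$, and its supremum tends to zero. Hence its $\alpha$-H\"older constant tends to zero too. Choose $c_0$ small depending on $\alpha$, and then $t_0$ small. Both assumptions hold, and $50c_0I\preceq\nabla^2f\preceq150c_0I$ on $K$.

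\emph{Information.} Let $\sigma_k=\sigma(a^k)$. Smoothing changes $h$ by at most $23n\eta\le\delta_J/2$. Since $F'(0)=c_0\varphi(\theta/n)$,
\[
\E[\sigma_kF'(0)]\ge c_0n^{-1/2}\delta_k/2 .
\]
Put $n_k=\lfloor2^{-12}n\rfloor\delta_k^{-2}$. Condition on the words $a^l$ for $l\ne k$, and on the indices of the first $n_k$ samples. Suppose that index $i$ occurs $N_i$ times. The signs observed at $i$ have one of two product laws, according to the value of $a^k_i$. Their means lie in $[-1/63,1/63]$ and differ by $2\delta_k$. By Pinsker's inequality, the total variation distance between the two laws is some $q_i\le2\delta_k\sqrt{N_i}$. Thus
\[
\sum_iq_i\le2\delta_k\sqrt{nn_k}\le n/32 .
\]

Write the two laws as $(1-q_i)R_i+q_iR_i^\pm$. The sample can then be generated as follows. Mark each $i$ independently with probability $q_i$. Draw from $R_i$ at unmarked coordinates, and consult $a^k_i$ only at marked ones. If at most $n/16$ coordinates are marked, then $\sigma_k$ is conditionally uniform, by Lemma \ref{code}. Hoeffding's inequality gives $\varepsilon_k^2\le e^{-n/512}$.

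The numbers $n_k$ are at most polynomial in $n$, so $\sum_k\sqrt{n_k}\,\varepsilon_k\to0$. For large $n$, Lemma \ref{info} yields $\sqrt{\E\tau}\ge cJ\ge c\log d$.
\end{proof}

\subsection{Properties of the Simulated Variance Reduced Gradient Algorithm}

\begin{Corollary}\label{svrg}
Let Assumptions \ref{A1}--\ref{A2} hold with $r=3$ for every $f_v$, and let $F$ in \eqref{prob} be $\mu$-strongly convex on $\D$ with minimizer $x_\star$. With $\lambda=\mu/40$ and $M=\lceil56/\mu^2\rceil$, Algorithm 2 satisfies $\E|x_M-x_\star|^2\le\frac12|\tilde x-x_\star|^2$. With the simulator of Proposition \ref{upper}, an epoch uses one exact gradient and at most $C\Gamma_\alpha(m)/\mu^2$ samples in expectation.
\end{Corollary}
\begin{proof}
The gradient of each $f_v(\E_wg_w(\cdot))$ is $2$-Lipschitz. So $\mu\le2$, and $\E[|V_t|^2\mid x_{t-1}]\le5|x_{t-1}-\tilde x|^2$. The projection is nonexpansive, and $x_\star=\operatorname{proj}_{\D}(x_\star-\lambda\nabla F(x_\star))$. Hence $e_t=\E|x_t-x_\star|^2$ satisfies
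\[
e_t\le(1-2\lambda\mu+4\lambda^2)e_{t-1}+10\lambda^2(e_{t-1}+e_0)\le(1-\lambda\mu)e_{t-1}+10\lambda^2e_0 .
\]
It follows that $e_M\le(\exp(-\lambda\mu M)+1/4)e_0\le e_0/2$. The sample count follows from Proposition \ref{upper}.
\end{proof}

\section{Concluding Remarks}
Two cases remain open. For convex $f$ with $\rho=0$ and $\alpha=1/2$, our results only place the cost between a constant and order $\log^2(2d)$. For the maximum norm we locate the threshold, but we do not determine the order of the cost at or below it.

\end{document}
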